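# The Exact Price of Blocking in Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear bandit algorithm usually explores with an optimized probability distribution over its arms. Under the *blocking constraint* of Jain et al. (2024), no arm may be pulled twice, and their algorithm explores with the uniform distribution on a subset of any size. We determine how much design quality this restriction can cost.

For every distribution over arms in $\mathbb R^d$, we show that some subset has an average Gram matrix that dominates $1/d$ times the second-moment matrix of the distribution. The price of blocking for the minimum eigenvalue is therefore exactly $d$, in every dimension. For the determinant the price is bounded: some subset always has efficiency at least $(e-1)\ln\frac{e}{e-1}\approx0.788$, and no larger constant is valid in all dimensions. We also find the price for every other matrix mean in Kiefer's family, either exactly or with its sharp leading constant.

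## 1 Introduction

Exploration in high-dimensional sparse bandits rests on a design problem. Hao et al. (2020) choose a distribution $\mu$ over the arms, and their guarantees depend on

$$C_{\min}=\max_{\mu}\ \lambda_{\min}\Big(\sum_a\mu_a\,aa^\top\Big).$$

Jain et al. (2024) study applications, such as recommendation and annotation, in which an arm can be used only once. A large weight can then no longer be realized by repetition. They replace $C_{\min}$ with

$$\lambda^*_{\min}=\max_{G}\ \lambda_{\min}\Big(\frac1{|G|}\sum_{a\in G}aa^\top\Big),$$

where $G$ ranges over subsets of all sizes, and they study how to compute it approximately.

This leaves a basic question open. *How much worse than the best distribution can the best subset be?* The same question can be asked for every design criterion. It differs from the usual rounding problem of experimental design in two ways: the size of the subset is free, and the benchmark may put almost all of its weight on one arm.

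**Overview of our Techniques and Contributions.** We call the worst-case ratio of the two optima the *price of blocking*.

1. For every distribution, some subset is within a factor $d$ of it in the Loewner order (Theorem 1). In particular $\lambda^*_{\min}\ge C_{\min}/d$, and the factor is exact for every $d$. Known results on maximum-volume subsets give $2d-1$.
2. For the determinant, Algorithm 1 achieves efficiency $(e-1)\ln\frac e{e-1}$, and we construct arm sets on which no subset does asymptotically better (Theorem 2). The best dimension-free constant we can extract from earlier work is $1/2$.
3. For matrix means with exponent $0<p<1$, the price is asymptotic to $p^{1/p}(\ln d)^{(1-p)/p}$ (Theorem 3). Apart from the linear criterion $p=1$, the determinant is thus the only matrix mean with a bounded price.

**Technical Challenges.** (A) *No room for rounding.* Theorem 1 with the added requirement $|G|=d$ is equivalent to a conjecture of Goreinov, Tyrtyshnikov and Zamarashkin (1997), which we do not assume. We use the freedom in $|G|$ instead. If the largest weight is $\mu_*$, the natural size is $d/\mu_*$. Rounding it up dilutes the heaviest arm too much, while rounding it down may leave too few other arms. We prove that one of the two roundings always works.

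(B) *Competing scales.* For the determinant, arms that are alone in their direction favor a small subset. Directions shared among many light arms favor a large one. The constant in Theorem 2 is where these two effects balance.

**Notation.** We write $|a|$ for the Euclidean norm, $\|X\|$ for the operator norm and $\succeq$ for the Loewner order. For a set $G$ of arms and weights $w$, put $A_G=\sum_{a\in G}aa^\top$, $w(G)=\sum_{a\in G}w_a$ and $w^G=\prod_{a\in G}w_a$. The $k$-th elementary symmetric polynomial is $\sigma_k$.

## 2 Problem Formulation

An arm set $\mathcal A$ is a finite multiset that spans $\mathbb R^d$. A *design* is a probability vector $\mu$ on $\mathcal A$, and a *blocked design* is a nonempty subset $G\subseteq\mathcal A$. Their information matrices are

$$\Sigma_\mu=\sum_a\mu_a\,aa^\top,\qquad \Sigma_G=A_G/|G|.$$

The matrix means of Kiefer (1974) are $\Phi_p(\Sigma)=(\frac1d\operatorname{tr}\Sigma^p)^{1/p}$ for $p\le1$. The limiting cases are $\Phi_0=\det^{1/d}$ and $\Phi_{-\infty}=\lambda_{\min}$. For $p\le0$, singular matrices have value zero. The price of blocking is

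$$\mathsf P_p(d)=\sup_{\mathcal A}\ \frac{\max_\mu\Phi_p(\Sigma_\mu)}{\max_G\Phi_p(\Sigma_G)}.$$

Scaling all arms by the same factor leaves the ratio unchanged. Restricting the arms to the unit ball or the unit cube therefore does not affect the price.

## 3 Our Algorithm and Main Results

**Description of the algorithm.** Algorithm 1 converts a determinant-optimal design into a blocked design. Including arms independently can leave a direction uncovered, so the algorithm first draws a basis. It then adds arms until each arm $a$ is present with probability $\min\{1,e\,d\mu_a\}$.

> **Algorithm 1: Sample a basis, then pad**
>
> **Input:** a design $\mu$ that maximizes $\det\Sigma_\mu$.
>
> 1. Set $x_a=d\mu_a$ and $\pi_a=\min\{1,e\,x_a\}$.
> 2. Draw a $d$-subset $B$ with probability proportional to $x^B\det A_B$.
> 3. Add each $a\notin B$ independently with probability $(\pi_a-x_a)/(1-x_a)$.
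> 4. Return the resulting set $G$.

The table summarizes our results. Asymptotics are for fixed $p$ as $d\to\infty$.

| Criterion | Price of blocking $\mathsf P_p(d)$ |
|---|---|
| $-\infty\le p<0$, including $\lambda_{\min}$ | exactly $d$ |
| $p=0$ (determinant) | at most, and tending to, $\big((e-1)\ln\frac e{e-1}\big)^{-1}\approx1.269$ |
| $0<p<1$ | $(1+o(1))\,p^{1/p}(\ln d)^{(1-p)/p}$ |
| $p=1$ (trace) | $1$, since a longest arm is optimal |

### 3.1 The Minimum Eigenvalue

**Theorem 1.** *For every $d\ge1$, every arm set in $\mathbb R^d$ and every design $\mu$, there is a blocked design $G$ with $|G|\le d(d+1)/2$ and*

$$\Sigma_G\succeq\frac1d\,\Sigma_\mu .$$

**Corollary 1.** *$\mathsf P_p(d)=d$ for all $d\ge1$ and all $-\infty\le p<0$. In particular, $C_{\min}/d\le\lambda^*_{\min}\le C_{\min}$, and the factor $d$ cannot be reduced.*

*Insight 1.* A gap of order $d$ occurs even when $C_{\min}$ is a constant, which is the case of interest in the data-poor regime. Take the first coordinate vector together with $\{0\}\times\{\pm1\}^{d-1}$. Then $C_{\min}=1/2$. Every spanning subset has at least $d$ arms, and only one of them has a nonzero first coordinate, so $\lambda^*_{\min}\le1/d$.

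*Remark 1.* Theorem 1 applies to every monotone, positively homogeneous criterion. An example is the criterion $1/\max_i(\Sigma^{-1})_{ii}$ of Jang et al. (2022). The proof of Corollary 1 shows that its price is also exactly $d$.

*Proof Outline.* We keep the heaviest arm and consider the sizes $n=\lfloor d/\mu_*\rfloor$ and $n+1$. If $n=d$, an inequality for Laguerre polynomials shows that one of the two sizes works. If $d<n<2d$, volume sampling bounds a trace, and an exchange argument shows that the top eigenvalue is small enough. If $n\ge2d$, Carathéodory's theorem gives enough slack for a trace bound alone. The proof is in Appendix B.1.

### 3.2 The Determinant

Let

$$\beta=\ln\frac e{e-1},\qquad c_\star=(e-1)\beta=0.7881\ldots$$

**Theorem 2.** *For every arm set, the output of Algorithm 1 satisfies $\mathbb E|G|\le ed$ and*

$$\mathbb E\ln\frac{\Phi_0(\Sigma_G)}{\max_\mu\Phi_0(\Sigma_\mu)}\ \ge\ \ln c_\star .$$

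*Hence $\mathsf P_0(d)\le1/c_\star$ for every $d$. Moreover, $\mathsf P_0(d)\to1/c_\star$ as $d\to\infty$.*

*Remark 2.* Given $\mu$, Algorithm 1 runs in polynomial time, because Step 2 samples a projection determinantal process. Efficiency never exceeds one. By Markov's inequality, one run therefore has efficiency at least $c_\star^{1+\delta}$ with probability at least $\delta/(1+\delta)$.

*Proof Outline.* An entropy inequality bounds $\mathbb E\ln\det A_G$ from below by a sum with one term for each arm. After charging each arm for its contribution to $|G|$, the worst cases are $x_a\to0$ and $x_a=1$. The factor $e$ makes these two cases equal. The matching example combines both kinds of arms. The proof is in Appendix B.3.

### 3.3 Positive Exponents

**Theorem 3.** *For fixed $0<p<1$, as $d\to\infty$,*

$$\mathsf P_p(d)=(1+o(1))\,p^{1/p}(\ln d)^{(1-p)/p}.$$

*Proof Outline.* We sort the arms by weight and compare the design with its initial segments. A diminishing-returns inequality for $\operatorname{tr}X^p$ reduces this comparison to Hölder's inequality. Orthogonal arms give the matching lower bound. The proof is in Appendix B.4.

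## 4 Limitations and Future Work

Our results concern design criteria and are not regret lower bounds. Theorem 1 is an existence statement, and we do not claim a polynomial-time algorithm that attains its exact constant. It also does not settle the version with $|G|=d$. For $0\le p<1$, the price in each fixed dimension remains to be determined. A natural next question is how the prices fall when each arm may be pulled a bounded number of times.

## A Related Work

**Rounding at a prescribed size.** Pukelsheim and Rieder (1992) and Lau et al. (2024) round a design to a multiset, so arms may repeat. Allen-Zhu et al. (2021) and Lau and Zhou (2022) avoid repetition, but they compare with weights that already satisfy the corresponding cap. Kozyrev and Osinsky (2026) study subsets of a fixed size.

**Earlier bounds on the price.** A maximum-volume set $G$ of $2d-1$ arms satisfies $a^\top A_G^{-1}a\le1$ for every arm (Mikhalev and Oseledets, 2018; Madan et al., 2019). It is thus a volumetric spanner in the sense of Hazan and Karnin (2016). This gives $\operatorname{tr}(\Sigma_G^{-1}\Sigma_\mu)\le2d-1$, and so $\mathsf P_p(d)\le2d-1$ and $\mathsf P_0(d)<2$.

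Volume sampling of a basis gives $\mathsf P_0(d)\le e$ (Nikolov, 2015). It also gives $\mathsf P_p(d)\le d$ for $-1\le p<0$ (see Avron and Boutsidis, 2013; Nikolov et al., 2022). The new range in Corollary 1 is therefore $p<-1$, which includes the criterion of Jain et al.

**Well-conditioned square submatrices.** Goreinov et al. (1997) conjectured that every real $N\times d$ matrix with orthonormal columns has a $d\times d$ submatrix whose inverse has norm at most $\sqrt N$. By repeating rows and taking limits, this is equivalent to Theorem 1 with $|G|=d$. Sengupta and Pautov (2026) proved the case $d=2$, and we claim no novelty for that case.

**Borrowed tools.** We use the interlacing families of Marcus et al. (2015, 2022), the proportional volume sampling of Nikolov et al. (2022), and exchange inequalities in the style of Madan et al. (2019). A volume sample padded with independent points appears in Dereziński et al. (2019). Our entropy argument is in the spirit of Anari et al. (2018).

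## B Technical Proofs

### B.1 Proof of Theorem 1

**Step 1. Reductions.** The claim is trivial if $\Sigma_\mu=0$. Otherwise we pass to the span of the support of $\mu$, where the claim is stronger. So assume $\Sigma_\mu\succ0$.

Minimize $\sum_a\nu_a$ subject to $\nu\ge0$ and $\sum_a\nu_aaa^\top=\Sigma_\mu$. A basic optimal solution has at most $\binom{d+1}2$ nonzero entries and total mass at most one. Normalizing it can only increase its information matrix. We may thus assume that there are $N$ arms, all of positive weight, with $d\le N\le\binom{d+1}2$.

If $N=d$, take all arms. Otherwise, note that there are finitely many subsets and that the conclusion is a closed condition. By perturbation, we may assume that any $d$ arms are linearly independent and that $d/\mu_*$ is not an integer, where $\mu_*=\max_a\mu_a$.

Suppose $N=d+1$. Write the linear dependence among the arms as $\sum_kc_ka_k=0$, with every $c_k\neq0$. Put $\gamma_k=c_k^2/(1-\mu_k)$ and $\Gamma=\sum_k\gamma_k$. Some $i$ has $\gamma_i\ge\mu_i\Gamma$, that is, $\mu_i(\Gamma-\gamma_i)\le c_i^2$. By Cauchy–Schwarz,

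$$\mu_ia_ia_i^\top\preceq\frac{\mu_i(\Gamma-\gamma_i)}{c_i^2}\sum_{k\ne i}(1-\mu_k)a_ka_k^\top\preceq\sum_{k\ne i}(1-\mu_k)a_ka_k^\top .$$

Deleting $a_i$ leaves a $d$-set $G$ with $A_G\succeq\Sigma_\mu$, as required. This covers $d\le2$. From now on $d\ge3$ and $N\ge d+2$.

Write $n=\lfloor d/\mu_*\rfloor=d+j$ with $j\ge0$. If $N\le n$, take $G=\mathcal A$, since $\Sigma_\mu\preceq\mu_*N\Sigma_G\preceq d\,\Sigma_G$. So assume also that $N\ge n+1$.

**Step 2. Two targets.** Let $a_*$ be an arm of weight $\mu_*$, and let $\mathcal R$ be the set of the other arms. For $i\in\{0,1\}$ put

$$X_i=\frac{n+i}d\sum_{b\in\mathcal R}\mu_bbb^\top,\qquad u_i=\frac{n+i}d(1-\mu_*).$$

The numbers $\epsilon_0=1-n\mu_*/d$ and $\epsilon_1=(n+1)\mu_*/d-1$ are positive, and

$$u_0=\frac jd+\epsilon_0,\qquad u_1=\frac{j+1}d-\epsilon_1,\qquad (n+1)\epsilon_0+n\epsilon_1=1.\tag{1}$$

It suffices to find $H\subseteq\mathcal R$ that satisfies one of the following:

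$$|H|=n-1\quad\text{and}\quad \epsilon_0a_*a_*^\top+A_H\succeq X_0,\tag{T0}$$

$$|H|=n\quad\text{and}\quad A_H\succeq X_1+\epsilon_1a_*a_*^\top.\tag{T1}$$

Indeed, each says that $G=H\cup\{a_*\}$ satisfies $A_G\succeq\frac{|G|}d\Sigma_\mu$.

**Step 3. The case $j=0$.** We use the following result of Marcus et al. (2015, Theorem 4.5; 2022, Theorem 2.7).

**Fact 1.** *Let $b_1,\dots,b_m$ be independent, finitely supported random vectors, and let $C$ be a symmetric matrix. Then $\chi(s)=\mathbb E\det(C+\sum_ib_ib_i^\top-sI)$ is real-rooted. For some outcome, $\lambda_{\min}(C+\sum_ib_ib_i^\top)$ is at least the smallest root of $\chi$.*

The cited results have $C=0$. The general case follows by adding a multiple of $I$ to $C$ and writing the sum with deterministic rank-one terms.

Draw the $b_i$ independently from $\mathcal R$, with probabilities proportional to $\mu$. Change coordinates so that $\mathbb Eb_ib_i^\top=I$ and $a_*=\sqrt\alpha\,\mathbf e_1$. Then $X_i=u_iI$. With $y=du_1\in(0,1)$, we have

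$$u_0=\epsilon_0=\frac y{d+1},\qquad\epsilon_1=\frac{1-y}d.$$

Any $d-1$ draws that satisfy the inequality in (T0) are distinct, since $X_0\succ0$. The same is true of any $d$ draws that satisfy the inequality in (T1).

Let $L_d(s)=\sum_k\binom dk(-s)^k/k!$ be the Laguerre polynomial. Put $g_k=(-1)^kL_d^{(k)}$ and $r_k=g_{k+1}/g_k$. Differentiating Laguerre's equation gives

$$(d-k)g_k=(k+1-s)g_{k+1}-sg_{k+2},\qquad g_d=1,\quad g_{d+1}=0.\tag{2}$$

For $s\le0$, all of $g_0,\dots,g_d$ are positive. For $0\le s\le u_1<1/d$, downward induction in (2) shows that $g_k>0$ and $0\le r_k\le(d-k)/k$ for $1\le k\le d$. The induction step uses $s(1+r_{k+1})<1$. In particular $s(1+r_2)\le y/2$, so (2) gives $r_1\le2(d-1)/(4-y)$. Hence

$$1-sr_1(s)\ge\psi(s):=1-\frac{2(d-1)s}{4-y}\quad(0\le s\le u_1),\qquad 1-sr_1(s)\ge1\quad(s\le0).\tag{3}$$

For diagonal $D$, expansion in principal minors and the Cauchy–Binet formula give

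$$\mathbb E\det\Big(D+\sum_{i\le m}b_ib_i^\top\Big)=\sum_{k=0}^d m(m-1)\cdots(m-k+1)\,\sigma_{d-k}(D).$$

Take $D=\kappa\mathbf e_1\mathbf e_1^\top-sI$. Using (2) and the identity $dL_{d-1}=dL_d-sL_d'$, the polynomial of Fact 1 is

$$\chi(s)=(d-1)!\,(sL_d'+\kappa L_{d-1})=\tfrac{(d-1)!}d\,g_1\,[\kappa(1-sr_1)-ds]\qquad(m=d-1),$$

$$\chi(s)=(d-1)!\,(dL_d-\kappa L_d')=(d-1)!\,g_1\,[1-sr_1-s+\kappa]\qquad(m=d).$$

Set $\kappa=\epsilon_0\alpha$ in the first formula. By (3), if $\alpha\psi(u_0)\ge d$, then there is no root below $u_0$, and (T0) holds.

Set $\kappa=-\epsilon_1\alpha$ in the second formula. If $\epsilon_1\alpha\le\psi(u_1)-u_1$, then there is no root below $u_1$, and (T1) holds.

Every $\alpha$ satisfies one of these two conditions, provided that

$$\psi(u_0)\,(\psi(u_1)-u_1)\ge1-y.\tag{4}$$

To prove (4), let $W=4-3y\ge1$ and $\delta=y(2-y)/d\le1/3$. Since $d\ge3$,

$$(4-y)\psi(u_0)=W+\frac{4y}{d+1}\ge W+\tfrac32\delta,\qquad(4-y)(\psi(u_1)-u_1)=W-\delta.$$

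The product of these two quantities is at least

$$W^2+\tfrac\delta2(W-3\delta)\ge W^2=(1-y)(4-y)^2+y^3 .$$

This proves (4).

**Step 4. Averaging and exchange.** For $\epsilon\ge0$ and $H\subseteq\mathcal R$ with $|H|\ge d$, put $P_H=\epsilon a_*a_*^\top+A_H\succ0$. Define

$$U_m=\sum_{|H|=m}\mu^H\det A_H,\qquad V_m=\sum_{|H|=m}\mu^H\,a_*^\top\operatorname{adj}(A_H)\,a_* .$$

**Lemma 1.** *Let $d\le m\le|\mathcal R|$. Draw an $m$-set $H$ with probability $\mu^H\det P_H/Z$, where $Z=U_m+\epsilon V_m$. Then*

$$Z\,\mathbb E\sum_{b\in\mathcal R\setminus H}\mu_b=(m+1-d)U_{m+1}+(m+2-d)\epsilon V_{m+1},$$

$$Z\,\mathbb E\sum_{b\in\mathcal R\setminus H}\mu_b\,b^\top P_H^{-1}b=dU_{m+1}+(d-1)\epsilon V_{m+1}.$$

*Proof.* We have $\det P_H=\det A_H+\epsilon\,a_*^\top\operatorname{adj}(A_H)a_*$. By Cauchy–Binet, the first term is a sum over the $d$-subsets of $H$, and the second is a sum over its $(d-1)$-subsets.

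Group the pairs $(H,b)$ by $H'=H\cup\{b\}$. A $k$-subset of $H'$ avoids $b$ for exactly $m+1-k$ choices of $b$, which gives the first identity. For the second, use $\det P_H\cdot b^\top P_H^{-1}b=\det P_{H'}-\det P_H$, and note that a $k$-subset contains $b$ for exactly $k$ choices. ∎

Suppose $1\le j\le d-1$, and put $\omega=V_n/U_n$. Every $b\in H$ has $b^\top P_H^{-1}b\le1$. For the arms outside $H$, we compare the two identities of Lemma 1. With $m=n$ and $\epsilon=0$, this gives

$$\mathbb E\operatorname{tr}(A_H^{-1}X_1)\le\frac{d\,u_1}{j+1},\qquad\mathbb E\,a_*^\top A_H^{-1}a_*=\omega.\tag{5}$$

With $m=n-1$ and $\epsilon=\epsilon_0$, it gives

$$\mathbb E\operatorname{tr}(P_H^{-1}X_0)\le u_0\max\{1,\Lambda\},\qquad\Lambda=\frac{d+(d-1)\epsilon_0\omega}{j+(j+1)\epsilon_0\omega}.\tag{6}$$

**Lemma 2.** *Let $Y\succeq0$ and $i\ge0$. Let $H$ minimize $J=\operatorname{tr}(P_H^{-1}Y)$ over the $(d+i)$-subsets of $\mathcal R$, and choose coordinates in which $P_H=I$. Then*

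$$(i+2)\,b^\top Yb\le J(1+|b|^2)\quad\text{for }b\in\mathcal R\setminus H,$$

*and $2\,b^\top Yb\le J(1+|b|^2)$ for every $b\in\mathcal R$.*

*Proof.* Fix $b\notin H$. For $a\in H$, let $P'=I-aa^\top+bb^\top\succ0$. The Woodbury formula gives

$$\det P'\,\big(\operatorname{tr}(P'^{-1}Y)-J\big)=Q(a)-b^\top Yb,$$

where

$$Q(a)=(1+|b|^2)\,a^\top Ya+|a|^2\,b^\top Yb-2\langle a,b\rangle\,a^\top Yb.$$

By minimality, $Q(a)\ge b^\top Yb$ for every $a\in H$. The quadratic form $Q$ is positive semidefinite by Cauchy–Schwarz, and $A_H\preceq I$. Summing over $a\in H$ therefore gives

$$(d+i)\,b^\top Yb\le\operatorname{tr}Q=J(1+|b|^2)+(d-2)\,b^\top Yb.$$

This proves the first claim. For $b\in H$ we have $|b|\le1$, so $2b^\top Yb\le2J|b|^2\le J(1+|b|^2)$. ∎

**Step 5. The case $2\le j\le d-1$.** If $\omega\le d/(j+1)$, then (1) and (5) give

$$\mathbb E\operatorname{tr}\big(A_H^{-1}(X_1+\epsilon_1a_*a_*^\top)\big)\le1,$$

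so some $H$ satisfies (T1).

Suppose instead that $\omega>d/(j+1)$. Apply Lemma 2 with $\epsilon=\epsilon_0$, $Y=X_0$ and $i=j-1$. The ratio $\Lambda$ decreases in $\omega$, and $du_0=j+d\epsilon_0<d$. So (6) gives

$$J\le1+\frac{(d-1)\epsilon_0}{j+1}.$$

By (1), $\epsilon_0<1/(d+j+1)$. It follows that

$$J\le\frac43\le\frac{j+1}2,\qquad J+u_0\le1+\frac jd+\frac1{j+1}\le2.$$

Work in coordinates with $P_H=I$. Let $x_b=n\mu_b/d$, $\theta=\|X_0\|$ and $\xi=\sum_{b\in H}x_b|b|^2$. Then $\xi\le x(H)\le u_0<1$. Using Lemma 2 for the arms outside $H$,

$$\theta^2\le\operatorname{tr}X_0^2=\sum_{b\in\mathcal R}x_b\,b^\top X_0b\le\theta\xi+\frac J{j+1}\big(u_0-x(H)+J-\xi\big)\le\theta\xi+1-\xi.$$

Thus $(\theta-1)(\theta+1-\xi)\le0$. Hence $\theta\le1$, which is (T0).

**Step 6. The case $j=1$.** Here we use the exchange argument for both targets.

**Lemma 3.** *Let $X=\sum_{b\in\mathcal R}x_bbb^\top$ with $x\ge0$ and $x(\mathcal R)=u$, and let $v\in\mathbb R^d$. Let $H$ minimize $J=\operatorname{tr}\big(P_H^{-1}(\frac34X+vv^\top)\big)$ over the subsets of a fixed size $m\ge d$. Then*

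$$X+vv^\top\preceq(J+u/4)\,P_H.$$

*Proof.* Take $P_H=I$. Put $\tau=\operatorname{tr}X$ and $\xi=|v|^2$, so that $J=\xi+\frac34\tau$. Write $\|X+vv^\top\|=\xi+\delta$, where $0\le\delta\le\|X\|\le\tau$. Summing the last inequality of Lemma 2 with weights $x_b$ gives

$$\begin{aligned}(\xi+\tfrac34\tau)(\tau+u)&\ge\tfrac32\operatorname{tr}X^2+2v^\top Xv\\&=\operatorname{tr}(X+vv^\top)^2-\xi^2+\tfrac12\operatorname{tr}X^2\ \ge\ 2\xi\delta+\tfrac32\delta^2.\end{aligned}$$

Suppose $\delta>(3\tau+u)/4$. Since $\delta\le\tau$, we have $u<\tau$, and so $2\delta>\tau+u$. Also $\frac32\delta^2>\frac34\tau(\tau+u)$, because $(3\tau+u)^2\ge8\tau(\tau+u)$. These two inequalities contradict the display. Therefore $\xi+\delta\le J+u/4$. ∎

Apply Lemma 3 with $m=n$, $\epsilon=0$, $X=X_1$ and $v=\sqrt{\epsilon_1}\,a_*$. By (5), target (T1) holds if $\epsilon_1\omega+u_1(3d+2)/8\le1$. Using (1), we may therefore assume that

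$$\epsilon_1\omega>\frac{d-2}{4d}+\frac{3d+2}8\,\epsilon_1.$$

Put $z=d\epsilon_0\in(0,1)$ and $k=\epsilon_0\omega$. By (1), $(d+1)\epsilon_1\le1-z$. Also $(d-2)(d+1)/(4d^2)\ge1/9$ for $d\ge3$. Hence

$$k\ge\frac z{9(1-z)}+\frac{3z}8.\tag{7}$$

Now apply Lemma 3 with $m=n-1$, $\epsilon=\epsilon_0$, $X=X_0$ and $v=0$. We have $u_0=(1+z)/d\le1$. So by (6), target (T0) holds if $u_0(3\Lambda+1)\le4$. This condition reads

$$(1+z)\Big(3+3k+\frac{1-k}d\Big)\le4+8k.$$

If $k\ge1$, the left side is at most $6+6k\le4+8k$.

If $k<1$, the worst case is $d=3$, where the condition becomes $4k(2-z)\ge5z-1$. Put $s=1-z$. By (7),

$$4k(2-z)-(5z-1)\ge\frac4{9s}+\frac{41}9s-\frac32s^2-\frac52.$$

For $s\le2/3$, the right side is at least $\frac4{9s}+\frac{32s}9-\frac52\ge\frac{16\sqrt2}9-\frac52>0$. For $2/3\le s\le1$, it is at least $\frac49+\frac{64}{27}-\frac52>0$. So (T0) holds.

**Step 7. The case $j\ge d$.** For $b\in\mathcal R$, put

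$$x_b=\frac{n\mu_b}d\in(0,1),\qquad w_b=\frac{x_b}{1-x_b},\qquad\tilde b=\sqrt{1-x_b}\;b.$$

Let $\tilde A_H=\sum_{b\in H}\tilde b\tilde b^\top$. Then $A_H-X_0=\tilde A_H-\sum_{b\in\mathcal R\setminus H}w_b\tilde b\tilde b^\top$. So (T0) follows once we find an $(n-1)$-set $H$ with

$$\sum_{b\in\mathcal R\setminus H}w_b\,\tilde b^\top\tilde A_H^{-1}\tilde b\le1.$$

Lemma 1 holds for arbitrary positive weights. Apply it to the vectors $\tilde b$ and the weights $w$, with $\epsilon=0$. The expectation of the sum above is $d\,\tilde U_n/\tilde U_{n-1}$, where by Cauchy–Binet

$$\tilde U_m=\sum_{|B|=d}w^B\det\tilde A_B\ \sigma_{m-d}(w_{\mathcal R\setminus B}).$$

It suffices to prove $d\,\sigma_j(w_T)\le\sigma_{j-1}(w_T)$ for each $T=\mathcal R\setminus B$.

By Step 1, $j\le|T|<\binom d2$. Let $u=x(T)\le u_0<(j+1)/d$. Since $j\ge d$, we have $(d-1)u\le j$. The identity $w_b(1-x_b)=x_b$ gives

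$$\sum_{S\subseteq T,\ |S|=j}w^S\,(j-x(S))=\sum_{S\subseteq T,\ |S|=j-1}w^S\,x(T\setminus S).$$

The left side is at least $(j-u)\sigma_j(w_T)$.

On the right, consider the law proportional to $w^S$ on $(j-1)$-sets. Its inclusion probabilities are ordered in the same way as the weights $w_b$, and hence as the $x_b$. Chebyshev's sum inequality gives $\mathbb E\,x(S)\ge u(j-1)/|T|\ge2u/d$. So the right side is at most $u(1-2/d)\,\sigma_{j-1}(w_T)$. Therefore

$$\frac{d\,\sigma_j(w_T)}{\sigma_{j-1}(w_T)}\le\frac{(d-2)u}{j-u}\le1.$$

Steps 3, 5, 6 and 7 cover every $j\ge0$, which proves the theorem. ∎

### B.2 Proof of Corollary 1

Each $\Phi_p$ is monotone and positively homogeneous, so Theorem 1 gives $\mathsf P_p(d)\le d$.

For the reverse inequality, take the arms $\eta\mathbf e_1,\mathbf e_2,\dots,\mathbf e_d$. The only blocked design with a nonzero value is the whole set $G$. Fix a design $\mu$ with full support. For $p<0$, the smallest eigenvalue dominates as $\eta\to0$, so $\Phi_p(\Sigma_\mu)/\Phi_p(\Sigma_G)\to d\mu_1$. Now let $\mu_1\to1$. ∎

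### B.3 Proof of Theorem 2

**Step 1. An entropy bound.** Discard the arms of weight zero, and choose coordinates with $\sum_ax_aaa^\top=I$. By the Kiefer–Wolfowitz theorem (1960), $a^\top\Sigma_\mu^{-1}a=d$ on the support of $\mu$. In these coordinates that means $|a|=1$.

By Cauchy–Binet,

$$\Pr(B)=x^B\det A_B,\qquad\Pr(a\in B)=1-\det(I-x_aaa^\top)=x_a.$$

In particular $x_a\le1$, and arms with $x_a=1$ always lie in $B$, so the algorithm is well defined. Also $\Pr(a\in G)=\pi_a$, which gives $\mathbb E|G|\le ed$.

Write $\mathsf H$ for Shannon entropy and $h$ for binary entropy, both in nats. We have $\det A_G=\sum_{B'\subseteq G,\,|B'|=d}\det A_{B'}$. Jensen's inequality, applied with the conditional law of $B$ given $G$, yields

$$\mathbb E\ln\det A_G\ge\mathbb E\ln\det A_B+\mathsf H(B\mid G).$$

The terms on the right satisfy

$$\mathbb E\ln\det A_B=-\mathsf H(B)-\sum_ax_a\ln x_a,\qquad\mathsf H(B\mid G)=\mathsf H(B)+\mathsf H(G\mid B)-\mathsf H(G).$$

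The padding is independent, so $\mathsf H(G\mid B)=\sum_a(1-x_a)\,h\big(\frac{\pi_a-x_a}{1-x_a}\big)$. By subadditivity, $\mathsf H(G)\le\sum_ah(\pi_a)$. Combining these facts gives $\mathbb E\ln\det A_G\ge\sum_af(x_a,\pi_a)$, where

$$f(x,\pi)=\pi\ln\pi-x\ln x-(\pi-x)\ln(\pi-x)+(1-x)\ln(1-x).$$

**Step 2. Paying for the size.** The efficiency of $G$ is $\frac d{|G|}(\det A_G)^{1/d}$. Apply $-\ln t\ge1+\ln\beta-\beta t$ with $t=|G|/d$. The expected log-efficiency is then at least $\sum_a\mu_aF(x_a)$, where

$$F(x)=1+\ln\beta+\frac{f(x,\pi)-\beta\pi}x,\qquad\pi=\min\{1,ex\}.$$

Recall that $\beta=1-\ln(e-1)$. For $0<x\le1/e$, substitution gives

$$F(x)=\ln c_\star+1+\frac{(1-x)\ln(1-x)}x\ge\ln c_\star.$$

For $1/e\le x\le1$, it gives $F(x)=1+\ln(\beta/x)-\beta/x$. This is concave in $1/x$. It equals $\ln c_\star$ at $x=1$, and it is at least $\ln c_\star$ at $x=1/e$ by the previous case. So $F\ge\ln c_\star$ on $(0,1]$, which proves the guarantee.

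**Step 3. A Gaussian block.** For $t\ge1$, let

$$\phi(t)=\int_0^1\ln(t-s)\,ds=t\ln t-(t-1)\ln(t-1)-1.$$

Let $\mathcal C$ consist of $N=\lceil r^{3/2}\rceil$ independent $\mathcal N(0,I_r/r)$ vectors. We claim that, with probability tending to one as $r\to\infty$,

$$\frac1r\ln\det\Big(\frac rNA_{\mathcal C}\Big)=o(1),\qquad\frac1r\ln\det A_S\le\phi\Big(\frac{|S|}r\Big)+o(1),\tag{8}$$

where the second bound is uniform over all $S\subseteq\mathcal C$ with $|S|\ge r$.

For a fixed $S$ of size $m\ge r$, Bartlett's decomposition says that $r^r\det A_S$ is a product of independent variables $\chi^2_m,\dots,\chi^2_{m-r+1}$. The first claim follows because $\mathbb E|\ln(\chi^2_{N-i}/N)|\to0$ uniformly in $0\le i<r$.

For the second claim, let $k=\lceil r^{3/4}\rceil$ and use $\mathbb E(\chi^2_\nu)^k\le(\nu+2k)^k$. Markov's inequality and a union bound show that, with probability at least $1-2^{-N}$, every $S$ of size $m\ge r$ satisfies

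$$r^r\det A_S\le4^{N/k}\prod_{i=0}^{r-1}(m-i+2k).$$

Comparing the resulting sum of logarithms with an integral gives

$$\frac1r\ln\det A_S\le\phi\Big(\frac{m+2k+1}r\Big)+O(r^{-1/4}).$$

Since $\phi$ is uniformly continuous on $[1,\infty)$, this proves (8).

**Step 4. The matching arm set.** Let $\rho=(1/\beta-1)/(e-1)\in(0,1)$ and $r=\lfloor\rho d\rfloor$. Place a block satisfying (8) in the first $r$ coordinates, and add the other $d-r$ coordinate vectors as arms.

Give weight $1/d$ to each coordinate arm, and spread the remaining weight uniformly over the block. By (8), this design has $\Phi_0=(1+o(1))/d$.

A nonsingular blocked design contains all the coordinate arms, together with $tr$ block arms for some $t\ge1$. By (8), its log-efficiency is at most $E(t)+o(1)$, where

$$E(t)=\rho\,\phi(t)-\ln\big(1+\rho(t-1)\big).$$

The error is uniform in $t$, because $\phi\ge-1$ and $\rho-1/d\le r/d\le\rho$.

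Let $\ell(t)=1/\ln\frac t{t-1}$ be the logarithmic mean of $t$ and $t-1$. Then

$$E'(t)=\rho\Big(\frac1{\ell(t)}-\frac1{1+\rho(t-1)}\Big).$$

The logarithmic mean is at least the geometric mean, so $\ell'(t)=\ell(t)^2/(t(t-1))\ge1>\rho$. Thus $\ell(t)-1-\rho(t-1)$ is strictly increasing, and by the choice of $\rho$ it vanishes at $t=e$. So $E$ attains its maximum at $t=e$. Since $\phi(e)=(e-1)\beta$,

$$E(e)=1-\beta+\ln\beta=\ln c_\star.$$

Hence $\liminf_{d\to\infty}\mathsf P_0(d)\ge1/c_\star$. ∎

### B.4 Proof of Theorem 3

Put $\delta_i=i^p-(i-1)^p$ and $S_N=\sum_{i\le N}\delta_i^{1/(1-p)}$. The sequence $\delta_i$ is decreasing, and $S_N\sim p^{1/(1-p)}\ln N$.

**Lower bound.** Take the arms $\delta_i^{1/(2p)}\mathbf e_i$ for $i\le d$. Every subset satisfies

$$\operatorname{tr}\Sigma_G^p=|G|^{-p}\sum_{i\in G}\delta_i\le1.$$

The design $\mu_i\propto\delta_i^{1/(1-p)}$ has $\operatorname{tr}\Sigma_\mu^p=S_d^{1-p}$. So $\mathsf P_p(d)\ge S_d^{(1-p)/p}$.

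**Upper bound.** Lau et al. (2024, Theorem 1.1 and display (3.1)) prove the following. For every design $\mu$ and every $N\ge d$, some multiset of $N$ arms has an average Gram matrix that dominates $(1-\sqrt{(d-1)/N})^2\,\Sigma_\mu$.

Take $N=\lceil d\ln d\rceil$. At the cost of a factor $1+o(1)$, we may assume that $\mu$ is supported on $N'\le N$ arms $a_1,\dots,a_{N'}$, with $\mu_1\ge\dots\ge\mu_{N'}>\mu_{N'+1}=0$.

For $X\succeq Y\succeq0$ and $Z\succeq0$, we have

$$\operatorname{tr}(X+Z)^p-\operatorname{tr}X^p\le\operatorname{tr}(Y+Z)^p-\operatorname{tr}Y^p.\tag{9}$$

For $Y\succ0$, this follows by differentiating along $sZ$, since $t\mapsto t^{p-1}$ is operator decreasing. The general case follows by continuity.

Let $K=\max_G\operatorname{tr}\Sigma_G^p$ and $f_i=\operatorname{tr}(\sum_{l\le i}a_la_l^\top)^p$, so that $f_i\le Ki^p$. Apply (9) with

$$X=\sum_{l<i}\mu_la_la_l^\top,\qquad Y=\mu_i\sum_{l<i}a_la_l^\top,\qquad Z=\mu_ia_ia_i^\top,$$

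and sum over $i$. Summation by parts and Hölder's inequality give

$$\operatorname{tr}\Sigma_\mu^p\le\sum_i\mu_i^p(f_i-f_{i-1})=\sum_i(\mu_i^p-\mu_{i+1}^p)f_i\le K\sum_i\mu_i^p\delta_i\le K\,S_N^{1-p}.$$

Thus $\mathsf P_p(d)\le(1+o(1))\,S_N^{(1-p)/p}$. Since $\ln N\sim\ln d$, the two bounds match. ∎
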